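# Exact Accuracy Guarantees from the H-Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The H-score is used to predict how well a feature will classify, but it has been justified only when data and label are weakly dependent. We ask how much accuracy a given H-score guarantees for a softmax layer, with no assumption on the distribution. For $M$ equiprobable labels, let $\delta=1-(1+2H)/M$. We show that some softmax layer always has error at most $\delta$, and that not even the Bayes rule admits a better guarantee. The layer trained by log-loss has error at most $\frac94\delta$. This constant is optimal for every $M$, and we determine the optimal constant for every label distribution. Label smoothing destroys the guarantee. With smoothing rate $\gamma$, the optimal constant grows as $\log^2M/\log\log M$, and an almost perfect H-score is compatible with error $\gamma$. For many labels, we compute the whole worst-case tradeoff in closed form.

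## I. Introduction

Huang, Xu, Zheng and Wornell [1] proposed the H-score as a measure of the quality of a feature extracted by a neural network. They showed that under weak dependence it equals, to leading order, the reduction in log-loss achieved by a softmax layer. They also observed that a corrected H-score tracks the accuracy of ImageNet classifiers, and the score has since been used to select pretrained features [2]. Later analyses [3], [4] also relate it to the softmax layer through a local approximation. However, an accurate classifier requires strong dependence, and the H-score has been criticized for resting on the opposite assumption [5]. It is therefore unclear what the score says about the accuracy of the layer that is actually trained.

In this paper, we answer this question in the worst case. We first show that a feature with H-score $H$ always admits a softmax layer whose per-class accuracies add up to at least $1+2H$. For equiprobable labels, this bound is classical for the Bayes rule [6], [7]. For two labels, Razaviyayn, Farnia and Tse [8] obtained it with a randomized rule built from squared least-squares scores. We use their squaring idea, and show that a deterministic softmax layer achieves the bound for any number of labels and any prior.

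Our main results concern the layer trained by log-loss. We show that its worst-case error exceeds that of the best layer by a factor between $9/4$ and $3$, given exactly by the imbalance of the labels. The usual argument, which bounds the error by the value of the loss, loses a factor of order $\log M$ here. We use the stationarity equations instead. These are known as multiaccuracy conditions, and the closest earlier result is that of Casacuberta, Gopalan, Kanade and Reingold [9]. They show, for binary labels, that a multiaccurate predictor has correlation at least $2a-1$ with the label when some bounded hypothesis has correlation $a$. The H-score supplies only an unbounded hypothesis with small squared error, so their theorem does not apply. Finally, we show that label smoothing [10] changes the answer qualitatively. To our knowledge, the results for trained layers are new, and the constant $9/4$ is new even for binary logistic regression.

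**Notations:** The variables $X,Y$ take values in finite sets $\mathcal X$ and $\mathcal Y=\{1,\dots,M\}$, with $M\ge2$ and positive marginals. We write $\pi_y=P_Y(y)$, $\mathbf e_y$ for the one-hot vector of $y$, $\mathbf 1$ for the all-ones vector, and $\mathbf\Pi=\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/M$. For a feature $s:\mathcal X\to\mathbb R^k$, $\tilde s$ is its centered version and $\mathbf\Lambda$ is its covariance. Inverses are Moore–Penrose inverses. Logarithms are natural and act entrywise, and $\operatorname{logit}a=\log\frac a{1-a}$.

## II. Preliminaries and Definitions

**Definition 1 (H-score and deficit).** The single-sided H-score [1] of $s$ is
$$H(s)\triangleq\tfrac12\,\mathbb E\big\|\mathbf\Lambda^{-1/2}\,\mathbb E[\tilde s(X)\mid Y]\big\|^2 .$$
We call $\delta(s)\triangleq1-(1+2H(s))/M$ the *deficit* of $s$.

We have $2H(s)=\sum_i\rho_i^2$, where the squared canonical correlations $\rho_i^2$ are the eigenvalues of $\mathbf\Lambda^{-1}\operatorname{cov}(\mathbb E[s\mid Y])$. This sum is Pillai's trace [11].

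The *forward feature projection* of [1] chooses the weights $v^*(y)=\mathbf\Lambda^{-1}\mathbb E[\tilde s\mid Y=y]$. Put
$$Z_y(x)\triangleq\pi_y\big(1+v^*(y)^{\mathrm T}\tilde s(x)\big),$$
and let $\mathcal A$ be the space of affine functions of $s$. The following facts are standard.

**Lemma 1.** *$Z_y$ is the orthogonal projection of $\mathbb 1_{Y=y}$ onto $\mathcal A$, and $\sum_yZ_y=1$. Moreover,*
$$\sum_y\frac{\mathbb E[Z_y^2]}{\pi_y}=1+2H(s),\qquad \sum_y\frac{\mathbb E(\mathbb 1_{Y=y}-Z_y)^2}{\pi_y}=M\delta(s).\tag{1}$$
*In particular, $\delta(s)=\min_{f\in\mathcal A^M}\mathbb E\|\mathbf e_Y-f(X)\|^2$ when $Y$ is uniform.*

*Proof.* See Appendix A.

A softmax layer on $s$ has logits $\ell_y(x)=v(y)^{\mathrm T}s(x)+b(y)$ and output $q_y(x)\propto e^{\ell_y(x)}$.

**Definition 2 (Error).** For an output $q$, let $\mathcal E$ be the event $q_Y(X)\le\max_{y\ne Y}q_y(X)$, and let
$$P_e\triangleq\frac1M\sum_y\mathbb P(\mathcal E\mid Y=y).$$

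For uniform $Y$ this is the ordinary error probability. Counting ties as errors only strengthens our upper bounds, and the errors in our examples for trained layers are strict.

**Definition 3 (Trained output).** For a smoothing rate $\gamma\in[0,1)$, put $\alpha=1-\gamma$ and $p(y)=\alpha\mathbf e_y+\gamma\mathbf 1/M$. The log-loss of a layer is $-\mathbb E\langle p(Y),\log q(X)\rangle$. A *trained output* is a limit of outputs of softmax layers whose losses tend to the infimum. The *residual* of an output $q$ is $g\triangleq p(Y)-q(X)$.

Ordinary softmax regression is the case $\gamma=0$. Taking limits covers separable data, for which no minimizer exists.

**Lemma 2.** *Every trained output satisfies*
$$\mathbb E[g_y\,f(X)]=0\qquad\text{for all }y\in\mathcal Y,\ f\in\mathcal A.\tag{2}$$
*If the output of a softmax layer satisfies (2), then it is the only trained output. For $\gamma>0$ such a layer exists.*

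*Proof.* See Appendix A.

## III. Accuracy of the Best Softmax Layer

We first let the weights be chosen freely.

**Theorem 1.**

*(a) For every $P_{XY}$ and $s$, there are numbers $a_y>0$ such that the softmax layer with logits $a_yZ_y(x)$ has $P_e\le\delta(s)$.*

*(b) For every $P_Y$, every $k\le M-1$ and every $1\ge\rho_1\ge\dots\ge\rho_k>0$, there are an $X$ and a $k$-dimensional feature $s$ with these canonical correlations, such that every decision rule based on $X$ has $P_e\ge\delta(s)$.*

*Proof.* See Appendix B.

Thus $1+2H(s)$ is the guaranteed sum of per-class accuracies. By (b), neither a nonlinear classifier nor knowledge of the individual $\rho_i$ improves the guarantee. In this sense the H-score is the right function of the canonical correlations at every strength of dependence.

The numbers $a_y$ are drawn at random, and they break the symmetry between labels. This is necessary. Call a method for choosing the layer *label-symmetric* if it has the following property. Whenever $s$ takes values in $\mathbb R^M$ and the law of $(s,\mathbf e_Y)$ is invariant under simultaneous permutations of coordinates, permuting $s$ permutes the output in the same way. The forward feature projection is label-symmetric.

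**Proposition 1.** *Let $Y$ be uniform. The layer with logits $v^*(y)^{\mathrm T}\tilde s(x)$ has $P_e\le2\delta(s)$. No label-symmetric method guarantees $P_e\le C\delta(s)$ with $C<2$.*

*Proof.* See Appendix B. The first assertion is the folklore bound for least-squares classification.

## IV. Accuracy of Softmax Regression

### A. Training with Log-Loss

Away from weak dependence, the trained weights need not be close to $v^*$. Their accuracy is nevertheless controlled by the H-score.

**Theorem 2.** *Let $\gamma=0$ and $r=\min_y\pi_y/\max_y\pi_y$. Every trained output satisfies*
$$P_e\le\frac32\cdot\frac{2+r}{1+r}\;\delta(s).$$
*For every $M\ge2$ and every $P_Y$, the constant cannot be reduced. It equals $9/4$ for uniform labels and is always below $3$.*

*Proof.* See Appendix C.

For two labels, $2H(s)$ is the $R^2$ of linear regression. So on two equiprobable classes, logistic regression misclassifies at most a fraction $\frac98(1-R^2)$ of the data, and $9/8$ is optimal.

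For uniform labels the upper bound has a short explanation. Let $q$ be any output, $g=\mathbf e_Y-q$ and $u=1-q_Y$. For every $f\in\mathbb R^M$, completing the square gives
$$\tfrac94\|\mathbf e_Y-f\|^2+3\langle g,f\rangle\ \ge\ 3u-\|g\|^2\ \ge\ 3u-2u^2\ \ge\ \mathbb 1_{\mathcal E},\tag{3}$$
because an error forces $u\in[\frac12,1]$. For a trained output and $f=Z$, the inner product has mean zero by (2).

**Remark 1.** The usual bound $P_e\le\text{loss}/\log2$ cannot give Theorem 2. Let $Y$ be uniform, and let $s=\mathbf e_Y$, replaced by $0$ with probability $\theta$. Then $\delta(s)\le\theta$, while every layer has loss at least $\theta\log M$.

### B. Training with Smoothed Labels

Label smoothing replaces $P_{XY}$ by $\alpha P_{XY}+\gamma P_XP_Y$ when $Y$ is uniform. It therefore multiplies the canonical dependence matrix of [1] by $\alpha$, and moves the problem toward weak dependence. One might expect this to bring the constant $9/4$ closer to the constant $2$ of the forward projection. For many labels the opposite happens.

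Let $\beta\triangleq\log(1+\alpha M/\gamma)$, with $1/\beta=0$ when $\gamma=0$. For $\theta\le1$, put $w=\theta-\gamma$ and
$$D_\gamma(\theta)\triangleq\begin{cases}0,&w\le0,\\[1mm] \dfrac{w^2}{4\alpha\gamma+2(2\alpha-1)w},&0<w\le\dfrac{4\alpha\gamma}{1+2\gamma},\\[3mm] \dfrac{4(w-\alpha\gamma)}{(2\alpha+1)^2},&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Fix $\gamma\in[0,1)$ and $\theta\in(0,1]$. Let $\delta_M$ be the infimum of $\delta(s)$ over all problems with $M$ uniform labels in which a trained output has $P_e\ge\theta$. Then $\delta_M\ge D_\gamma(\theta-1/\beta)$ for every $M$, and*
$$\lim_{M\to\infty}\delta_M=D_\gamma(\theta).$$

*Proof.* See Appendix D.

Without smoothing, $D_0(\theta)=4\theta/9$. So for many labels the whole line in Theorem 2 is approached. In particular, the trained layer can misclassify every input while the H-score is arbitrarily close to $5/9$ of its maximum.

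With smoothing, $D_\gamma$ vanishes on $[0,\gamma]$. Hence there are features whose deficit tends to zero, so that the forward projection is almost always right, while the trained layer errs on a fraction $\gamma$ of the data.

For fixed $M$ a linear bound still holds, and the next theorem gives its exact growth. Define
$$\kappa(a)\triangleq\inf_{a'\in(0,1),\,a'\ne a}\frac{\operatorname{logit}a'-\operatorname{logit}a}{a'-a}\ \ge4 .$$

**Theorem 4.** *Fix $\gamma\in(0,1)$. Let $C_M$ be the least constant such that $P_e\le C_M\delta(s)$ for the trained output of every problem with $M$ uniform labels. As $M\to\infty$,*
$$C_M=\frac{1+o(1)}{4\alpha\,\kappa(\alpha)}\cdot\frac{\log^2M}{\log\log M}.$$

*Proof.* See Appendix E.

## V. Accuracy of Multi-Layer Networks

Theorem 2 applies to the last hidden layer of any network at any stationary point of the log-loss, since (2) holds there. Inequality (3) also reaches earlier layers. Consider a layer with input $t(x)$ and pre-activation $\mathbf Wt(x)+c$. Assume the logits are differentiable in this pre-activation, with Jacobian $\mathbf G(x)$.

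**Corollary 1.** *Let $Y$ be uniform and $\gamma=0$, and suppose the gradient of the loss in $(\mathbf W,c)$ vanishes. If some matrix $\mathbf R$ satisfies $\|\mathbf\Pi(\mathbf G(x)\mathbf R-\mathbf I)\|_{\mathrm{op}}\le\eta$ for all $x$, then the whole network has*
$$P_e\le\tfrac94\big(\sqrt{\delta(t)}+\eta\big)^2 .$$

*Proof.* Form $Z$ from the feature $t$, and let $f=Z+\mathbf\Pi(\mathbf G\mathbf R-\mathbf I)Z$. Since $\mathbf\Pi g=g$ and $\mathbf RZ$ is affine in $t$, stationarity gives $\mathbb E\langle g,f\rangle=\mathbb E\langle g,\mathbf G\mathbf RZ\rangle=0$. Now apply (3), the triangle inequality, and $\mathbb E\|Z\|^2\le1$. ∎

A trainable skip connection from $t$ to the logits gives $\eta=0$. Some condition on the later layers is needed, because zero output weights make the gradient in every earlier layer vanish.

## VI. Consequences for Scoring Networks

Table I collects the results for uniform labels.

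| Classifier | Least $C$ with $P_e\le C\,\delta(s)$ |
|---|---|
| Bayes rule | $1$ |
| Best softmax layer | $1$ |
| Forward feature projection | $2$ |
| Trained by log-loss | $9/4$ |
| Trained with a fixed smoothing rate | $\Theta(\log^2M/\log\log M)$ |

*Table I. Worst-case error per unit of deficit.*

The largest ImageNet H-score reported in [1] is $241.1$. Taking this value as given, with $1000$ classes, Theorem 1 certifies a softmax layer with mean per-class accuracy at least $48.3\%$. The folklore bound $2\delta$ is vacuous for all nine networks listed there.

These guarantees concern the distribution on which the score is computed and the layer is trained. For an empirical distribution, they bound the training error. They are also one-sided. If $Y$ is uniform and $s=T\mathbf e_Y$ with $T>0$ independent of $Y$, the classes are separable, yet $2H(s)=(M-1)(\mathbb ET)^2/\mathbb E[T^2]$ can be arbitrarily small. Finally, the examples behind Theorems 3 and 4 are worst cases and use very large $M$. We make no claim that smoothing harms typical data.

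## Appendix

### A. Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* We have $\operatorname{cov}(s,\mathbb 1_{Y=y})=\pi_y\mathbb E[\tilde s\mid Y=y]$, so $Z_y$ is the linear regression of $\mathbb 1_{Y=y}$ on $s$. The indicators sum to $1\in\mathcal A$, and hence so do their projections. Next,
$$\mathbb E[Z_y^2]=\pi_y^2\big(1+\|\mathbf\Lambda^{-1/2}\mathbb E[\tilde s\mid Y=y]\|^2\big),$$
which gives the first identity in (1). The second follows from $\mathbb E(\mathbb 1_{Y=y}-Z_y)^2=\pi_y-\mathbb E[Z_y^2]$. ∎

*Proof of Lemma 2.* View the loss as a function of $\ell\in\mathcal A^M$. Its derivative in a direction $f\ne0$ is $-\mathbb E\langle g,f\rangle$. Its second derivative is $\mathbb E[\operatorname{var}_{y\sim q(X)}f_y(X)]\le\mathbb E\|f\|^2$. A step along $f$ therefore lowers the loss by at least $(\mathbb E\langle g,f\rangle)^2/(2\mathbb E\|f\|^2)$. This quantity tends to zero along a minimizing sequence, which proves (2).

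We may restrict to logits with $\sum_y\ell_y=0$. On this finite-dimensional space the loss is strictly convex, so a layer satisfying (2) is its unique minimizer. A finite convex function with a unique minimizer has bounded sublevel sets. Hence every minimizing sequence converges to that layer.

If $\gamma>0$, a bound on the loss bounds every $q_y(x)$ away from zero. The sublevel sets are then bounded, and a minimizer exists. ∎

### B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1(a).* We realize the squared-score rule of [8] by a race of exponential variables, the standard device behind the Gumbel-max representation [12].

Let $z_y=Z_y/\pi_y$ and $S(x)=\sum_y\pi_y(z_y(x))_+^2$. Then $S>0$, since $\sum_y\pi_yz_y=1$. Draw independent exponential variables $T_y$ with rates $\pi_y$, and use the logits $z_y(x)/\sqrt{T_y}$.

The largest logit belongs to the label that minimizes $T_y/z_y(x)^2$ among those with $z_y(x)>0$. These ratios are independent exponential variables with rates $\pi_yz_y(x)^2$. So the winner is almost surely unique, and it is $y$ with probability $\pi_y(z_y(x))_+^2/S(x)$. Using $a^2/S\ge2a-S$, we obtain
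$$\mathbb E_T\big[M(1-P_e)\big]=\mathbb E\left[\frac{(z_Y(X))_+^2}{S(X)}\right]\ge2\,\mathbb E[z_Y(X)]-\sum_y\pi_y\mathbb E[z_y^2].$$
By Lemma 1, both $\mathbb E[z_Y(X)]=\sum_y\mathbb E[\mathbb 1_{Y=y}Z_y]/\pi_y$ and the last sum equal $1+2H(s)$. Thus $\mathbb E_T[P_e]\le\delta(s)$, and some draw has $P_e\le\delta(s)$. ∎

*Proof of Theorem 1(b).* For $0\le j\le k$, let $\mathcal P_j$ be the partition of $\mathcal Y$ into $\{1\},\dots,\{j\}$ and the set of remaining labels. Let $N\in\{0,\dots,k\}$ be independent of $Y$, with $\mathbb P(N\ge i)=\rho_i^2$ for $1\le i\le k$. Let $X$ consist of $N$ and the cell of $\mathcal P_N$ containing $Y$.

Choose a unit vector $\psi_i\in L^2(P_Y)$ that is constant on the cells of $\mathcal P_i$ and orthogonal to all functions constant on the cells of $\mathcal P_{i-1}$. Then $s_i=\psi_i(Y)\mathbb 1_{N\ge i}$ is a function of $X$. The $s_i$ are centered and uncorrelated, with variances $\rho_i^2$, and $\mathbb E[s_i\mid Y]=\rho_i^2\psi_i(Y)$. So the canonical correlations are the $\rho_i$. Every decision rule satisfies
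$$M(1-P_e)\le\sum_x\max_yP_{X|Y}(x|y)=\mathbb E[N+1]=1+\sum_i\rho_i^2=1+2H(s).\qquad∎$$

*Proof of Proposition 1.* The forward projection selects the largest $Z_y$. If $Z_y\ge Z_Y$ for some $y\ne Y$, then $(1-Z_Y)^2+Z_y^2\ge\frac12$. Hence $P_e\le2\delta(s)$.

For the converse, let $Y'$ be uniform on $\mathcal Y\setminus\{Y\}$. Let $s=\mathbf e_Y$ with probability $\frac34$, and otherwise let $s=(\frac12-\eta)\mathbf e_Y+(\frac12+\eta)\mathbf e_{Y'}$. Lemma 1 with $f=s$ gives $\delta(s)\le\frac12(\frac12+\eta)^2$.

A label-symmetric method returns centered logits that are equivariant on the support of $s$. Averaging this affine map over permutations shows that it equals $a\mathbf\Pi s$ there, for some scalar $a$. If $a>0$, all inputs of the second kind are misclassified. If $a\le0$, all inputs of the first kind are. So $P_e\ge\frac14$, and we let $\eta\downarrow0$. ∎

### C. Proof of Theorem 2

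*Upper bound.* Put $h=2r/(2+r)$ and $d_y=\mathbb 1_{Y=y}-Z_y$. We have $9d_y^2\ge12d_yg_y-4g_y^2$, and (2) gives $\mathbb E[g_yZ_y]=\mathbb E[g_y]=0$. Therefore
$$9\,\mathbb E[d_y^2]\ge\mathbb E\big[12g_y\mathbb 1_{Y=y}-4g_y^2-(4-h)g_y\big].$$
Divide by $\pi_y$ and sum over $y$. With $u=1-q_Y$, (1) yields
$$9M\delta(s)\ge\mathbb E\left[\frac{u(8+h-4u)}{\pi_Y}+\sum_{y\ne Y}\frac{q_y(4-h-4q_y)}{\pi_y}\right].$$
For $y\ne Y$ we have $q_y\le u$. Also $\sum_{y\ne Y}q_y/\pi_y=\omega u/\pi_Y$ for some random $\omega\in[r,1/r]$. Hence
$$9M\delta(s)\ge\mathbb E\left[\frac{\varphi_\omega(u)}{\pi_Y}\right],\qquad \varphi_\omega(u)\triangleq u\big[8+h-4u+\omega(4-h-4u)\big].$$
For each fixed $\omega\in[r,1/r]$, the function $\varphi_\omega$ is concave and vanishes at $0$. By the choice of $h$,
$$\varphi_\omega(\tfrac12)\ge\frac{6+h+r(2-h)}2=\frac{6(1+r)}{2+r},\qquad \varphi_\omega(1)\ge4+h-\frac hr=\frac{6(1+r)}{2+r}.$$
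So $\varphi_\omega(u)\ge\frac{6(1+r)}{2+r}\mathbb 1_{u\ge1/2}$ on $[0,1]$. An error forces $u\ge\frac12$, and $\mathbb E[\mathbb 1_{\mathcal E}/\pi_Y]=MP_e$. The bound follows.

*Sharpness for $M=2$.* Number the labels so that $\pi_1/\pi_2=r$. Fix $\eta\in(0,\frac14)$. For small $A>0$ and $B\in(0,\eta A)$, consider four inputs.

| Input | Label | Probability | $s_1$ | $q_1$ | $P_X\cdot g_1$ |
|---|---|---|---|---|---|
| $x_1$ | 1 | $m_1=\pi_1-m_2$ | $1$ | $1-B/m_1$ | $B$ |
| $x_2$ | 1 | $m_2=A/(\frac12+\eta)$ | $\frac23$ | $\frac12-\eta$ | $A$ |
| $x_3$ | 2 | $m_3=A/(1-\eta)$ | $\frac23+B/A$ | $1-\eta$ | $-A$ |
| $x_4$ | 2 | $m_4=\pi_2-m_3$ | $0$ | $B/m_4$ | $-B$ |

Let $s_2=\operatorname{logit}q_1$. Then $q$ is the output of the layer $\ell_1=s_2$, $\ell_2=0$ on $s=(s_1,s_2)$. The last column is orthogonal to the constants and to $s_1$. It is orthogonal to $s_2$ exactly when
$$B\log\Big[\Big(\frac{m_1}B-1\Big)\Big(\frac{m_4}B-1\Big)\Big]=A\big[\operatorname{logit}(1-\eta)-\operatorname{logit}(\tfrac12-\eta)\big].$$
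The right side is positive, and the left side tends to $0$ as $B\downarrow0$. At $B=\eta A$, the left side divided by $A$ tends to infinity as $A\downarrow0$. So for small $A$ there is a solution $B\in(0,\eta A)$. By Lemma 2, $q$ is then the trained output.

This output misclassifies $x_2$ and $x_3$. Using $s_1$ and $1-s_1$ as least-squares predictors in (1), we get
$$MP_e\ge A\Big(\frac2{\pi_1}+\frac1{\pi_2}\Big)(1-O(\eta)),$$
$$M\delta(s)\le\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big)\Big(\frac{m_2}9+m_3\big(\tfrac23+\eta\big)^2\Big)=\frac{2A}3\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big)(1+O(\eta)).$$
The ratio of these bounds tends to $\frac32\cdot\frac{2+r}{1+r}$ as $\eta\downarrow0$.

*Sharpness for $M>2$.* Let labels 1 and 2 be a least likely and a most likely label, and use the same four inputs. For each $y\ge3$, add one input $x'_y$ with label $y$, probability $\pi_y$ and $s_1=s_2=0$. Append the indicator of $x'_y$ to the feature.

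The loss of any layer is at least the binary loss of $\ell_1-\ell_2$ on $x_1,\dots,x_4$, where this difference is affine in $(s_1,s_2)$. The minimum of that binary loss is approached by $\ell_1=s_2$, $\ell_2=0$ and $\ell_y=T(2\cdot\mathbb 1_{x=x'_y}-1)$, as $T\to\infty$. Hence along every minimizing sequence, $\ell_1-\ell_2\to s_2$ and $q_1+q_2\to1$ on the four inputs. So $x_2$ and $x_3$ are again misclassified. Each added label is predicted exactly by its indicator, and we subtract these indicators from the predictor $1-s_1$ of label 2. Both displayed bounds are unchanged. ∎

### D. Proof of Theorem 3

From now on $Y$ is uniform. Write $p_+=\alpha+\gamma/M$ and $p_-=\gamma/M$ for the entries of $p(y)$, so that $\beta=\log(p_+/p_-)$. For an output $q$, put
$$U=\mathbb E[g_Y],\qquad V=\mathbb E\|g\|^2,\qquad \hat q=\max_{y\ne Y}q_y .$$
For $\gamma>0$, let $J=\sum_y(p_y-q_y)\log(p_y/q_y)$ with $p=p(Y)$. This is the symmetrized K-L divergence, and each of its terms is nonnegative. We need two lemmas.

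**Lemma 3.** *A trained output satisfies $\delta(s)\ge2tU-t^2V$ for all $t\in\mathbb R$, and $\mathbb E[\hat q]\le U+1/\beta$. If $\gamma>0$, then also $\mathbb E[J]=\beta U$ and $J\ge\beta\hat q-1$.*

*Proof.* Expanding $\mathbb E\|\mathbf e_Y-Z-tg\|^2\ge0$ and using (2) gives the first claim. For $\gamma=0$ we have $\hat q\le1-q_Y=g_Y$.

Let $\gamma>0$. Then $\log q$ differs from the logits by a multiple of $\mathbf 1$, and $\log p(Y)$ differs from $\beta\mathbf e_Y$ by a multiple of $\mathbf 1$. Since $\langle g,\mathbf 1\rangle=0$, (2) gives
$$\mathbb E[J]=\beta U-\mathbb E\langle g,\log q\rangle=\beta U .$$
Keeping one term of $J$ and using $\log x\le x-1$,
$$J\ge(\hat q-p_-)\log\frac{\hat q}{p_-}\ge\hat q\log\frac1{p_-}+\hat q\log\hat q-\hat q\ge\beta\hat q-1 .$$
Taking expectations bounds $\mathbb E[\hat q]$. ∎

The next lemma turns a single scalar equation into a learning problem with a prescribed trained output.

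**Lemma 4.** *Let $p=p(1)$, and let $q$ be a random probability vector with finitely many values and positive entries. Put $U=\mathbb E[p_1-q_1]$ and $V=\mathbb E\|p-q\|^2$. Suppose that $V>0$ and*
$$\mathbb E\langle p-q,\log q\rangle=0.\tag{4}$$
*Then there is a problem with $M$ uniform labels and a feature $s$ of dimension $2M$, such that $\delta(s)\le U^2/V$ and the trained output has $P_e=\mathbb P(q_1\le\max_{j\ne1}q_j)$.*

*Proof.* Let $z=\mathbf e_1-(U/V)(p-q)$, so that $\mathbb E\langle p-q,z\rangle=0$. Let $\mathbf Q$ be a uniformly random permutation matrix independent of $q$. Define
$$X=(\mathbf Q,q),\qquad \mathbf e_Y=\mathbf Q\mathbf e_1,\qquad s=(\mathbf Qz,\ \mathbf Q\log q).$$
The layer with logits $\mathbf Q\log q$ has output $\mathbf Qq$ and residual $\mathbf Q(p-q)$. For fixed vectors $a\perp\mathbf 1$ and $a'$, averaging over permutations gives
$$\mathbb E[\mathbf Qa]=0,\qquad\mathbb E\big[(\mathbf Qa)(\mathbf Qa')^{\mathrm T}\big]=\frac{\langle a,a'\rangle}{M-1}\,\mathbf\Pi .$$
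Apply this conditionally on $q$, with $a=p-q$ and $a'\in\{z,\log q\}$. It shows that (2) holds, so $\mathbf Qq$ is the trained output by Lemma 2. Finally, $\delta(s)\le\mathbb E\|\mathbf e_Y-\mathbf Qz\|^2=U^2/V$. ∎

*Proof of Theorem 3.* For $0<w\le\alpha$, we claim that
$$D_\gamma(\gamma+w)=\min_{u\ge w/2}\frac{u^2}{\alpha\gamma-w+(2\alpha+1)u}.\tag{5}$$
At $u=w/2$ the denominator is affine in $w$, with values $\alpha\gamma$ at $w=0$ and $\alpha/2$ at $w=\alpha$. It is therefore positive throughout the range. Differentiating shows that the minimizer is
$$u^*=\max\Big\{\frac w2,\ \frac{2(w-\alpha\gamma)}{2\alpha+1}\Big\},$$
and substitution gives (5). Also $u^*\le w$, since $(1-2\alpha)w\le2\alpha\gamma$. The function $D_\gamma$ is continuous.

*Lower bound on $\delta_M$.* Suppose $P_e\ge\theta$, and put $w=\theta-1/\beta-\gamma$. We may assume $w>0$. Two inequalities hold pointwise:
$$\mathbb 1_{\mathcal E}\le1-q_Y+\hat q,\qquad \mathbb 1_{\mathcal E}+\|q\|^2\le1+\hat q .$$
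The second holds because $\|q\|^2\le\max_yq_y$, and this maximum is $\hat q$ on $\mathcal E$.

We have $\mathbb E[q_Y]\ge\alpha-U$. So the first inequality and Lemma 3 give $\theta\le\gamma+2U+1/\beta$, that is, $U\ge w/2$.

Since $g=\mathbf\Pi(\alpha\mathbf e_Y-q)$, we have $\|g\|^2\le\alpha^2-2\alpha q_Y+\|q\|^2$. The second inequality then gives
$$V\le\alpha^2-2\alpha(\alpha-U)+1+U+\frac1\beta-\theta=\alpha\gamma-w+(2\alpha+1)U .$$
Lemma 3 with $t=U/V$ gives $\delta(s)\ge U^2/V$. By (5), this is at least $D_\gamma(\theta-1/\beta)$.

*Construction.* It suffices to treat $\theta\ge\gamma$. Put $w=\theta-\gamma$ and take $u^*$ as above, with $u^*=0$ if $w=0$. Let $(a_1,a_2)$ have the following law.

| $(a_1,a_2)$ | $(1,0)$ | $(0,0)$ | $(\frac12,\frac12)$ | $(0,1)$ |
|---|---|---|---|---|
| Probability | $1-\theta$ | $\gamma$ | $2(w-u^*)$ | $2u^*-w$ |

Then $\mathbb E[a_1]=\alpha-u^*$ and $\mathbb E[a_2]=u^*$. Moreover,
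$$V^*\triangleq\mathbb E\big[(\alpha-a_1)^2+a_2^2\big]=\alpha\gamma-w+(2\alpha+1)u^*>0 .$$
Fix a small $\eta>0$. For $\lambda\in(0,1)$, define
$$q_1=(1-\eta)a_1+\frac{\eta\lambda}3,\qquad q_2=(1-\eta)a_2+\frac{2\eta\lambda}3,$$
and divide the remaining mass equally among the other $M-2$ labels. Then $q_2>q_1$ with probability $\theta$.

Let $\Psi(\lambda)$ be the left side of (4), which is continuous in $\lambda$. For fixed $\eta$ and $\lambda$, as $M\to\infty$,
$$\Psi(\lambda)=\big(\mathbb E[1-q_1-q_2]-\gamma\big)\log M+O(1)=\eta(\alpha-\lambda)\log M+O(1).$$
Thus $\Psi(\alpha/2)>0$ for all large $M$. We next find a negative value.

- If $\gamma>0$, then $\Psi((1+\alpha)/2)<0$ for all large $M$.
- If $\gamma=0$, then $\Psi$ is the mean of $\log q_1$ plus the entropy of $q$. The point $(0,0)$ has probability zero, and $(0,1)$ has probability $\theta/3$. As $\lambda\uparrow1$ with $M$ fixed, $q$ concentrates on two labels. The limit of $\Psi$ is then at most $\frac\theta3\log\frac\eta3+\log2$, which is negative for small $\eta$.

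So (4) has a solution $\lambda$ for all large $M$. Uniformly in $\lambda$, we have $U=u^*+O(\eta+1/M)$ and $V=V^*+O(\eta+1/M)$. Apply Lemma 4, let $M\to\infty$, and then let $\eta\downarrow0$. This gives $\limsup_M\delta_M\le(u^*)^2/V^*=D_\gamma(\theta)$. ∎

### E. Proof of Theorem 4

The quotient defining $\kappa$ equals $\int_0^1\operatorname{logit}'(a+t(a'-a))\,dt$, which is jointly convex in $(a,a')$. So $\kappa$ is convex, and hence continuous on $(0,1)$. As $M\to\infty$, it follows that $\kappa(p_+)\to\kappa(\alpha)$. Also $\beta=\log M+O(1)$.

*Upper bound.* Merge all labels other than $Y$. The data processing inequality gives
$$J\ge(p_+-q_Y)(\operatorname{logit}p_+-\operatorname{logit}q_Y)\ge\kappa(p_+)\,g_Y^2 .$$
For $y\ne Y$, the logarithmic mean $(q_y-p_-)/\log(q_y/p_-)$ increases with $q_y$, so it is at most $1/\log(1/p_-)\le1/\beta$. Hence $\sum_{y\ne Y}g_y^2\le J/\beta$. Together these give
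$$J\ge\kappa_M\|g\|^2,\qquad \kappa_M\triangleq\Big(\frac1{\kappa(p_+)}+\frac1\beta\Big)^{-1}\to\kappa(\alpha).$$
Lemma 3 with $t=2\kappa_M/\beta$ yields
$$\delta(s)\ge\frac{4\kappa_M}{\beta^2}\,\mathbb E\big[J-\kappa_M\|g\|^2\big],\tag{6}$$
where the integrand is nonnegative.

We now bound $J$ on $\mathcal E$. Let $\tau=(\log\log M)^2/\log M$. If $q_Y\le\tau$, the term of $J$ belonging to $Y$ is at least
$$(\alpha-\tau)\log(\alpha/\tau)=(\alpha-o(1))\log\log M .$$
Otherwise $\hat q\ge q_Y>\tau$, and $J\ge\beta\tau-1$, which is larger for large $M$. Since $\|g\|^2\le2$, (6) gives, uniformly over all problems,
$$\delta(s)\ge(1-o(1))\,\frac{4\alpha\kappa(\alpha)\log\log M}{\log^2M}\,P_e .$$

*Lower bound.* Write $J(q)$ for the divergence between $p(1)$ and $q$. Let $q^*$ have first two entries $1/\log M$ and $2/\log M$, and equal remaining entries. It ranks label 2 above label 1, and
$$J^*\triangleq J(q^*)=\alpha\log\log M+O(1).$$
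For $a\in(0,1)$, let $q^{(a)}$ have first entry $a$ and equal remaining entries. For $a\ne p_+$,
$$J(q^{(a)})=k_a(p_+-a)^2,\qquad k_a\triangleq\frac{\operatorname{logit}a-\operatorname{logit}p_+}{a-p_+}.$$

Fix a large $M$ and $a\ne p_+$, and put $m=J^*/J(q^{(a)})$. Let $q=q^*$ with probability $\theta$, let $q=q^{(a)}$ with probability $m\theta$, and let $q=q^{(c)}$ otherwise.

The left side of (4) equals $\beta U-\mathbb E[J(q)]$, a smooth function of $(\theta,c)$. It vanishes at $(0,p_+)$, where its derivative in $c$ is $-\beta\ne0$. By the implicit function theorem, (4) has a solution $c=p_++O(\theta)$ for all small $\theta>0$. Then $J(q^{(c)})=O(\theta^2)$, so
$$\beta U=\mathbb E[J(q)]=2\theta J^*+O(\theta^2),\qquad V\ge m\theta(p_+-a)^2=\frac{\theta J^*}{k_a}.$$
Lemma 4 provides a problem with $P_e\ge\theta$ and $\delta(s)\le(1+O(\theta))\,4\theta k_aJ^*/\beta^2$. Let $\theta\downarrow0$ and optimize over $a$. We obtain
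$$C_M\ge\frac{\beta^2}{4\kappa(p_+)J^*},$$
which matches the upper bound as $M\to\infty$. ∎
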